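\documentclass[a4paper,11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\sphere}{\mathbb S}
\newcommand{\tT}{\mathrm T}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\herA}{A^{\mathrm H}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Polynomial Global Convergence of a Stochastic Zeroth-Order Method
for Generalized Rayleigh Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact line search along random tangent directions maximizes a generalized Rayleigh
quotient using neither adjoints nor inverses. The known global bounds on its number of
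iterations grow exponentially with the dimension. We prove that, for every matrix pair,
the unmodified method reaches relative accuracy $\eps$ after a number of iterations
that is polynomial in the dimension $d$, the condition number of the denominator and
$1/\eps$, with an exponential tail. No spectral gap is needed. We also obtain global
linear convergence at a rate that is polynomial in $d$. For the complex version of the
method with the identity in the denominator, we bound the expected relative error after
$k$ steps by $\mathcal O(d\log^3(dk)/k)$, which is optimal up to the logarithm.
\end{abstract}

\textbf{Keywords.} generalized Rayleigh quotient $\cdot$ zeroth-order optimization
$\cdot$ global convergence $\cdot$ saddle points $\cdot$ random matrix products

\textbf{MSC.} 65F15 $\cdot$ 68W20 $\cdot$ 90C56 $\cdot$ 37H15

\section{Introduction}

We study how many iterations a random line search needs to approximate
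\[
 \mathcal R(A,B)=\max_{v\neq0} r(v),\qquad r(v):=\frac{\scp{v}{Av}}{\scp{v}{Bv}},
\]
where $A\in\RR^{d\times d}$ is arbitrary, $B$ is symmetric positive definite, and only
products with $A$ and $B$ are available. Operator norms and the numerical abscissa are
special cases.

A random line search for operator norms was introduced in \cite{BLSW}. Bresch, Melnyk,
Schoen and Steidl \cite{BMSS} extended it to pairs $(A,B)$. They proved that the
quotients converge almost surely to $\mathcal R(A,B)$ and gave an $\mathcal O(d/k)$
rate for the smallest squared gradient norm among the first $k$ iterates
\cite[Thms.~5.6, 6.3]{BMSS}. The gradient vanishes at every eigenvector, and they left
open a rate for $\mathcal R(A,B)-r(v^k)$. Almost sure convergence for another sampling
rule is shown in \cite{Bresch}.

The closest result is due to Bresch and Melnyk \cite{BM}. For $B=I_d$ and a relative
spectral gap $\gamma$, they prove a near-optimal local contraction factor
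$1-\Theta(\gamma/d)$ and a global linear rate. They also extend the analysis to general
$B$. Their global argument waits for a single direction to fall into a spherical cap of
measure roughly $\gamma^{(d-2)/2}$ \cite[Prop.~2.5]{BM}. The resulting iteration bound
is exponential in $d$, and they report much faster convergence in experiments.

The obstacle is formed by the saddle points at the other eigenvectors. Their stable
directions can drive the residual toward zero, and the random steps shrink with it.
Saddles can be escaped quickly by adding perturbations or curvature searches
\cite{Jin,LOS}, but this changes the algorithm. For randomized coordinate descent,
almost sure avoidance of saddles was derived from Lyapunov exponents in \cite{CLL,CLLi}.

We obtain two results for the algorithm of \cite{BMSS} as it stands. Errors are measured
relative to the width of the spectrum, and $\kappa$ is the condition number of $B$.
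\begin{itemize}
\item For every pair $(A,B)$, the error is below $\eps$ after
$\operatorname{poly}(d,\kappa,1/\eps)$ iterations, with an exponential tail
(Theorem~\ref{th:main}). The expected error decays globally at the linear rate
$1-\Omega(\gamma/(d^2\kappa))$ (Corollary~\ref{cor:linear}). For $B=I_d$ and equally
spaced eigenvalues, the bound on the time to reach the region of local convergence
drops from $d^{\,\Theta(d)}$ in \cite{BM} to $\mathcal O(d^4\log d)$.
\item If $B=I_d$ and the leading eigenvalue is multiple, the expected error is
$\mathcal O(d\log^3(dk)/k)$, and the order $d/k$ cannot be improved
(Theorems~\ref{th:complex} and~\ref{th:lower}). The multiplicity assumption always
holds for the complex version of the algorithm, which can also be run on real data.
\end{itemize}
The degree of the first bound is small unless the spectrum has tiny nonzero gaps. In
the worst case it is very large, and we have not optimized it. We do not prove the
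near-optimal rate for a simple leading eigenvalue or for general $B$, although an outer
bisection attains it for all pairs (Corollary~\ref{cor:bisect}). The multi-sample method
of \cite{BMSS} is not treated.

Several ideas in the proofs are borrowed. As in \cite{CLL,CLLi}, we linearize near a
saddle and obtain a product of random matrices. Its growth comes from a monotone
indefinite quadratic form, in the spirit of Wojtkowski \cite{Woj}, and from the
determinant potential used for linear bandits \cite{APS}. The complex case uses
subharmonicity as in Herman's method \cite{Herman}, and its conclusion is an analogue of
the gap-free bound for the power method in \cite{KW}.

\paragraph{Outline of the Paper}
Section~\ref{sec:pre} recalls the algorithm, and Section~\ref{sec:step} analyzes one
step. In Section~\ref{sec:escape} we show that small residuals grow again near saddle
points. This gives the rates for general pairs in Section~\ref{sec:rates}.
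Section~\ref{sec:complex} treats the complex case. The proofs of four technical lemmas
are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Algorithm}
Let $d\ge2$, $\herA:=\frac12(A+A^\tT)$ and $\|v\|_B^2:=\scp{v}{Bv}$. At a point $v$ of
$\sphere_B^{d-1}:=\{\|v\|_B=1\}$, the tangent space is $T_v=(Bv)^\perp$, with orthogonal
projection $P_v$. Let $\mathcal R(A,B)=\lambda_1\ge\dots\ge\lambda_d$ be the generalized
eigenvalues of $(\herA,B)$, of which $m$ are distinct, and let $G_{\max}$ be the
eigenspace of $\lambda_1$. We exclude the trivial case $m=1$ and set
\[
 L:=\lambda_1-\lambda_d,\qquad \gamma_j:=(\lambda_j-\lambda_{j+1})/L,\qquad
 \kappa:=\|B\|\,\|B^{-1}\|.
\]
The first nonzero $\gamma_j$ is denoted by $\gamma$. The letter $C$ and the symbol
$\mathcal O$ stand for absolute constants, which may change from line to line.

\begin{algorithm}[h]
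\caption{One-sample method of \cite{BMSS}}\label{alg}
\begin{algorithmic}[1]
\State $v^0:=\tilde v/\|\tilde v\|_B$ with $\tilde v\sim\mathcal N(0,I_d)$
\For{$k=0,1,2,\dots$}
\State Draw $x^k$ uniformly from the Euclidean unit sphere of $T_{v^k}$
\State Stop if $\scp{x^k}{Av^k}+\scp{v^k}{Ax^k}=0$
\State Let $\tau_k$ maximize $r(v^k+\tau x^k)$ and put
 $v^{k+1}:=(v^k+\tau_kx^k)/\|v^k+\tau_kx^k\|_B$
\EndFor
\end{algorithmic}
\end{algorithm}

After a stop, we keep the iterate fixed and continue to draw directions. We write
\[
 a_k:=r(v^k),\quad \delta_k:=\lambda_1-a_k,\quad \Delta_k:=a_{k+1}-a_k\ge0,\quad
 H(a):=\herA-aB,\quad g^k:=H(a_k)v^k.
\]
The residual $g^k$ is orthogonal to $v^k$, and $2P_{v^k}g^k$ is the Riemannian gradient.
When discussing one step, we drop the index and mark updated quantities by $+$.

Multiplying $A$ or $B$ by a positive number only rescales the iterates. \emph{In all
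lemmas and proofs we therefore assume $L=\|B\|=1$.} Then $\|H(a)\|\le1$ for
$a\in[\lambda_d,\lambda_1]$, and every $v\in\sphere_B^{d-1}$ satisfies
$\|v\|\le\sqrt\kappa$ and $\kappa^{-1/2}\le\|Bv\|\le1$.

\subsection{Two Standard Estimates}
The first estimate is an elementary small-ball bound for quadratic forms. The second is
a form of Temple's inequality, see also \cite[Lem.~2.2]{BM}.

\begin{lemma}\label{l:ball}
Let $x$ be uniform on the unit sphere of a Euclidean space of dimension at most $d$, and
let $W\ne0$ be symmetric on this space. Then
$\PP(|\scp{x}{Wx}|\le s\|W\|)\le4\sqrt{ds}$ for all $s>0$. In particular, for fixed $y$
in this space, $\scp xy^2\ge\|y\|^2/(64d)$ with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{l:temple}
Let $v\in\sphere_B^{d-1}$ have quotient $a\in[\lambda_{j+1},\lambda_j]$ and residual $g$.
Then $\|g\|^2\le\lambda_1-a\le1$ and
\[
 \kappa\|P_vg\|^2\ge\max\{\|g\|^2,\ (\lambda_j-a)(a-\lambda_{j+1})\}.
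\]
In particular, $\min_i|a-\lambda_i|\le\sqrt\kappa\,\|g\|$.
\end{lemma}

\section{One Step of the Algorithm}\label{sec:step}

Suppose $g\ne0$. Then $\beta:=\scp gx\ne0$ a.s. The pair $(\herA,B)$ restricted to
$\operatorname{span}\{v,x\}$ has eigenvalues $a^-<a<a^+$, and $H(a^+)(v+\tau x)$ is
orthogonal to $v$ and $x$. This means
\begin{equation}\label{eq:step}
 \Delta=\tau\beta,\qquad \tau=\frac{\beta}{-\scp{x}{H(a^+)x}}.
\end{equation}
The denominator lies in $(0,1]$ and equals $\Delta\|x\|_B^2-\scp{x}{H(a)x}$. Hence
\begin{equation}\label{eq:gain}
 \Delta\ge\beta^2\qquad\text{and}\qquad\Delta\ge\scp{x}{H(a)x}.
\end{equation}

Until the end of Section~\ref{sec:rates}, fix $\eps\in(0,\frac12]$ and
$u\in G_{\max}\cap\sphere_B^{d-1}$, and put
\[
 N:=d\kappa/\eps,\qquad n:=C_0N,
\]
where $C_0$ is a sufficiently large absolute constant. We call $v$ \emph{active} if
$r(v)\le\lambda_1-\eps$. We set $\varrho:=\|g\|$ for active $v$ and $\varrho:=1$
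otherwise. The next lemma shows that a step rarely lands very close to a saddle point.

\begin{lemma}\label{l:one}
Let $v$ be active with $\varrho>0$. Then, for all $s>0$,
\[
 \PP(\Delta\le s\varrho^2)\le n\sqrt s,\qquad
 \PP(\varrho^+\le s\Delta)\le n^2\sqrt s,\qquad
 \EE[(\varrho^+)^{-1/8}]\le n^3\varrho^{-1/4}.
\]
In particular, $\varrho^+>0$ a.s.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:gain} and Lemmas~\ref{l:ball} and~\ref{l:temple}.

For the second, we may assume $s\le n^{-4}$. If $\varrho^+\le s\Delta$, then $v^+$ is
active and $|a^+-\lambda_j|\le\sqrt\kappa s\Delta$ for some $j$. For this $j$ we have
$\lambda_j-a\ge\Delta/2>0$ and $\lambda_j\le\lambda_1-\eps/2$. For each eigenvalue
$\lambda_j\in(a,\lambda_1-\eps/2]$, define a symmetric $W_j$ on $T_v$ by
\[
 \scp{y}{W_jy}:=\max_{c\in\RR}\scp{y+cv}{H(\lambda_j)(y+cv)}
 =\scp{y}{H(\lambda_j)y}+\frac{\scp gy^2}{\lambda_j-a}.
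\]
The vector $z:=u-\scp{u}{Bv}v\in T_v$ satisfies $\|z\|^2\le\kappa$ and
$\scp{z}{W_jz}\ge\lambda_1-\lambda_j$. Thus $\|W_j\|\ge\eps/(2\kappa)$. Computing the
determinant of the form $H(\lambda_j)$ in the basis $(v,x)$ in two ways gives
\[
 -(\lambda_j-a)\scp{x}{W_jx}=\|x\|_B^2(a^+-\lambda_j)(a^--\lambda_j).
\]
So our event implies $|\scp{x}{W_jx}|\le2\sqrt\kappa s$ for some $j$. By
Lemma~\ref{l:ball}, its probability is at most
$4d(4d\kappa^{3/2}s/\eps)^{1/2}\le n^2\sqrt s$.

The first two bounds, applied with $\sqrt s$, give
$\PP(\varrho^+\le s\varrho^2)\le2n^2s^{1/4}$. Integrating this tail yields
$\EE[(\varrho^2/\varrho^+)^{1/8}]\le1+2n^2\le n^3$.
\end{proof}

\section{Escape from Saddle Points}\label{sec:escape}

Throughout this section, $R\ge n^4$ and $t_R:=\lceil dn\log R\rceil$, so that $t_R\le R$.

\subsection{The Linearized Iteration}
Let $K$ be symmetric on a Euclidean space of dimension at most $d$, with $\|K\|\le1$ and
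largest eigenvalue
\begin{equation}\label{eq:mu}
 \mu\ge\frac{\eps}{2\kappa}=\frac{C_0d}{2n}.
\end{equation}
Let $y_0,y_1,\dots$ be independent uniform unit vectors and $h_0$ a fixed unit vector.
Define
\[
 q_j:=-\scp{y_j}{Ky_j},\quad \Pi_j:=I+\frac{y_jy_j^\tT K}{q_j},\quad
 \Phi_{j,k}:=\Pi_j\cdots\Pi_{k-1},\quad h_k:=\Phi_{0,k}^\tT h_0,
\]
with $\Phi_{k,k}=I$. The vectors $h_k$ will model the residuals. We have
$\Pi_j^\tT K\Pi_j=K+Ky_jy_j^\tT K/q_j$. With $f_i:=\Phi_{i+1,k}^\tT Ky_i$, telescoping gives
\begin{equation}\label{eq:tele}
 D_{j,k}:=\Phi_{j,k}^\tT K\Phi_{j,k}-K=\sum_{i=j}^{k-1}\frac{f_if_i^\tT}{q_i},\qquad
 \Phi_{j,k}-I=\sum_{i=j}^{k-1}\frac{y_if_i^\tT}{q_i}.
\end{equation}
So the products increase the quadratic form of $K$ as long as the $q_i$ are positive.

\begin{lemma}\label{l:vector}
Let $0\le j\le k\le t_R$ and $q_j,\dots,q_{k-1}\ge R^{-8}$. Then there is a vector
$w=w_{j,k}$, depending only on $y_j,\dots,y_{k-1}$, such that
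\[
 \|K\Phi_{j,k}w\|\ge\mu,\qquad \scp{w}{D_{j,k}w}\le\mu,\qquad
 \max\{\|w\|,\|\Phi_{j,k}w\|\}\le R^5.
\]
\end{lemma}
\begin{proof}
Omit the indices. Let $P_+$ project onto the span $E_+$ of the eigenvectors of $K$ with
positive eigenvalues, and let $z$ be a unit eigenvector for $\mu$. For
$0\ne w\in E_+$ we have $\scp{\Phi w}{K\Phi w}\ge\scp{w}{Kw}>0$, so $P_+\Phi w\ne0$.
Hence there is a unique $w\in E_+$ with $P_+\Phi w=z$. It satisfies
$\|K\Phi w\|\ge\mu$ and $\scp{w}{Dw}\le\scp{\Phi w}{K\Phi w}\le\mu$. By
\eqref{eq:tele} and the Cauchy--Schwarz inequality,
$\|\Phi w-w\|^2\le\scp{w}{Dw}\sum_iq_i^{-1}\le R^9$. The norm bounds follow from
$w=z+P_+(w-\Phi w)$.
\end{proof}

Next, a single factor is unlikely to cancel the growth of the factors on its two sides.
The proof is in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{l:kick}
Suppose that $K$ has an eigenvalue at most $-R^{-8}$. For fixed $\psi\ne0$ and $h$, with
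probability at least $1-R^{-4}$,
\[
 |\scp{\Pi_j\psi}{h}|\ge R^{-18}\,\|K\psi\|^2\,\|h\|/\|\psi\|.
\]
\end{lemma}

Together, the two lemmas show that the products grow and that $h_k$ keeps up with all of
them.

\begin{lemma}\label{l:linear}
Let $\nu$ be the first index with $q_\nu<0$, or $\nu:=t_R$ if there is none below $t_R$.
With probability at least $1-1/R$, the following hold:
\begin{itemize}
\item[i)] $|q_j|\ge R^{-8}$ for all $j<t_R$;
\item[ii)] $\|\Phi_{j,k}\|\le R^{68}\|h_k\|$ for all $0\le j\le k\le\nu$;
\item[iii)] if $\nu=t_R$, then $\|\Phi_{0,t_R}\|\ge R^{72}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:ball}, i) fails with probability at most
$4t_R(dR^{-8}/\mu)^{1/2}\le R^{-2}$. If $K$ has no eigenvalue at most $-R^{-8}$, then i)
forces $\nu=0$ and we are done. So assume that it has one.

For ii), we apply Lemma~\ref{l:kick} to
\[
 \scp{w}{h_k}=\scp{\Pi_{j-1}\psi}{h_{j-1}},\qquad \psi=\Phi_{j,k}w,\qquad 1\le j\le k\le t_R,
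\]
with two choices of $w$. The first is $w=w_{1,k}$ with $j=1$, whenever it is defined.
The second is a unit vector attaining the norm of $K\Phi_{j,k}$. In both cases
$(\psi,h_{j-1})$ does not depend on $y_{j-1}$. So all these inequalities hold outside an
event of probability $2t_R^2R^{-4}\le2R^{-2}$. Assume them and i), and let $1\le k\le\nu$.
The first choice gives
\[
 \|h_k\|\ge R^{-18}\mu^2R^{-10}\ge R^{-30}.
\]
Let $\Gamma:=\max_{1\le j\le k}\|K\Phi_{j,k}\|\ge\mu$. By \eqref{eq:tele},
$\|\Phi_{j,k}\|\le1+R^9\Gamma\le R^{10}\Gamma$ for $0\le j\le k$. The second choice, at
an index $j$ attaining $\Gamma$, gives
\[
 \|h_k\|\ge R^{-18}\frac{\Gamma^2}{R^{10}\Gamma}\|h_{j-1}\|\ge R^{-58}\Gamma.
\]
This proves ii), the case $k=0$ being trivial.

For iii), take $k=t_R$ in \eqref{eq:tele} and reveal $y_{k-1},\dots,y_0$ in this order.
Call $j$ favorable if $w=w_{j+1,k}$ is undefined or if
\[
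 \scp{f_j}{w}^2=\scp{y_j}{K\Phi_{j+1,k}w}^2\ge\mu^2/(64d).
\]
Each index is favorable with conditional probability at least $1/2$. By the
Azuma--Hoeffding inequality, at least $t_R/4$ indices are favorable, except with
probability $\e^{-t_R/8}\le R^{-2}$. Suppose this holds, together with i) and $\nu=t_R$.
The matrices $F_j:=R^{-11}I+D_{j,k}$ are positive definite and satisfy
$F_j=F_{j+1}+f_jf_j^\tT/q_j$. Lemma~\ref{l:vector} gives
$\scp{w}{F_{j+1}w}\le R^{-1}+\mu\le2\mu$. Since $0<q_j\le1$,
\[
 \frac{\det F_j}{\det F_{j+1}}=1+\frac{\scp{f_j}{F_{j+1}^{-1}f_j}}{q_j}
 \ge1+\frac{\scp{f_j}{w}^2}{2\mu}.
\]
For favorable $j$, this is at least $\exp(\mu/(256d))$. Multiplying over $j$ and using
\eqref{eq:mu}, we get
\[
 R^{11}\|F_0\|\ge\det(R^{11}F_0)^{1/d}\ge\exp\Bigl(\frac{t_R\,\mu}{1024d^2}\Bigr)
 \ge R^{C_0/2048}.
\]
As $\|F_0\|\le\|\Phi_{0,k}\|^2+2$ and $C_0$ is large, iii) follows. The total failure
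probability is at most $4R^{-2}\le1/R$.
\end{proof}

\subsection{The Nonlinear Iteration}
By Lemma~\ref{l:linear} ii), linearization errors cannot be amplified much more than the
residual itself. This lets us transfer the growth to Algorithm~\ref{alg} without any
assumption on the spectrum. Put $p:=1/4000$ and $\theta:=p/(4dn)$.

\begin{theorem}\label{th:escape}
Let $L=\|B\|=1$, and start Algorithm~\ref{alg} at an active $v^0$ with
$\varrho_0=R^{-110}$. Let $\sigma$ be the first $k\ge1$ with
$\varrho_k\notin[\varrho_0^2,R\varrho_0]$ or $k=t_R$. Then
\[
 \PP(\varrho_\sigma\le R\varrho_0)\le2/R\qquad\text{and}\qquad
 \EE[\e^{\theta\sigma}\varrho_\sigma^{-p}]\le\varrho_0^{-p}.
\]
\end{theorem}
\begin{proof}
\emph{Coupling.} Write $P:=P_{v^0}$, and let $K$ be the restriction of $PH(a_0)$ to
$T_{v^0}$. For $c:=\scp{u}{Bv^0}$ we have $\scp{g^0}{u}=\delta_0c$, so
$|c|\le\sqrt\kappa\varrho_0/\eps\le1/2$. The vector $z=u-cv^0\in T_{v^0}$ satisfies
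$\scp{z}{Kz}=\delta_0(1-2c^2)\ge\eps/2$ and $\|z\|^2\le\kappa$. Thus \eqref{eq:mu} holds.

Let $U_j$ be a plane rotation taking $Bv^0/\|Bv^0\|$ to $Bv^j/\|Bv^j\|$. It maps
$T_{v^0}$ onto $T_{v^j}$, and $\|U_j-I\|\le2\sqrt\kappa\|v^j-v^0\|$. The vectors
$y_j:=U_j^\tT x^j$ are independent and uniform on the unit sphere of $T_{v^0}$. Put
$h_0:=Pg^0/\|Pg^0\|$. By Lemmas~\ref{l:linear} and~\ref{l:one}, with probability at least
$1-2/R$, the statements i)--iii) hold and
\begin{equation}\label{eq:jump}
 \varrho_{j+1}>R^{-8}\Delta_j\quad\text{for all $j<t_R$ with $v^j$ active.}
\end{equation}
We work on this event and suppose, for a contradiction, that
$\varrho_\sigma\le\bar\varrho:=R\varrho_0$. Then $v^j$ is active and
$\|g^j\|\le\bar\varrho$ for all $j\le\sigma$. Set $k:=\min\{\sigma,\nu\}$ and
$\omega:=R^{12}\bar\varrho=R^{-97}$.

\emph{Linearization.} We show by induction that $|\tau_j|\le2R^8\bar\varrho$ for $j<k$.
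Let $j\le k$ and assume the bound for all $i<j$. Then $\|v^{i+1}-v^i\|\le2|\tau_i|$ and
$\Delta_i\le|\tau_i|\bar\varrho$ for these $i$. Summing at most $R$ terms gives
\begin{equation}\label{eq:close}
 \|x^j-y_j\|\le\omega,\qquad a_j-a_0\le\omega,\qquad
 |\scp{x^j}{H(a_j)x^j}+q_j|\le3\omega.
\end{equation}
If $j<k$, then $q_j\ge R^{-8}$. The denominator in \eqref{eq:step} is then at least
$q_j-3\omega\ge R^{-8}/2$, which completes the induction. So \eqref{eq:close} holds for
all $j\le k$.

For $j<k$, that denominator differs from $q_j$ by at most $3\omega$, because
$a_{j+1}-a_0\le\omega$. Hence
$|\tau_j-\scp{y_j}{g^j}/q_j|\le8R^{16}\omega\bar\varrho$. We insert this into the identity
\[
 \sqrt{1+\tau_j^2\|x^j\|_B^2}\;g^{j+1}=g^j-\Delta_jBv^j+\tau_jH(a_{j+1})x^j
\]
and apply $P$. This gives $Pg^{j+1}=\Pi_j^\tT Pg^j+e_j$ with
\[
 \|e_j\|\le\tau_j^2+\Delta_j+8R^{16}\omega\bar\varrho+2R^8\omega\bar\varrho
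 \le R^{17}\omega\bar\varrho=R^{31}\varrho_0^2.
\]
Therefore $Pg^k=\|Pg^0\|h_k+\sum_{j<k}\Phi_{j+1,k}^\tT e_j$. By ii) and
$\|Pg^0\|\ge\varrho_0/R$,
\begin{equation}\label{eq:track}
 \varrho_k\ge(R^{-1}\varrho_0-R^{100}\varrho_0^2)\|h_k\|\ge R^{-2}\varrho_0\|h_k\|.
\end{equation}

\emph{Contradiction.} If $k=t_R$, then ii) and iii) give $\|h_k\|\ge R^4$, so
$\varrho_k>\bar\varrho$, which is impossible. Hence $k<t_R$. By ii) with $j=k$ and
\eqref{eq:track}, $\varrho_k\ge R^{-70}\varrho_0\ge\varrho_0^2$. Thus $k<\sigma$, so
$k=\nu$ and $q_k\le-R^{-8}$. Now \eqref{eq:gain} and \eqref{eq:close} give
$\Delta_k\ge R^{-8}/2$, and \eqref{eq:jump} gives $\varrho_{k+1}>R^{-16}/2>\bar\varrho$.
This contradicts $k+1\le\sigma$ and proves the first claim.

\emph{Moment bound.} On $\{\sigma\ge j\}$ we have $\varrho_{j-1}\ge\varrho_0^2$. Summing
the last bound of Lemma~\ref{l:one} over $j\le t_R$ yields
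$\EE[\varrho_\sigma^{-1/8}]\le t_Rn^3\varrho_0^{-1/2}\le\varrho_0^{-1}$. By Jensen's
inequality, $\EE[\varrho_\sigma^{-2p}]\le\varrho_0^{-16p}$. The first claim and the
Cauchy--Schwarz inequality give
\[
 \EE[\varrho_\sigma^{-p}]\le(R\varrho_0)^{-p}+\sqrt{2/R}\,\varrho_0^{-8p}
 =\bigl(R^{-p}+\sqrt2R^{770p-1/2}\bigr)\varrho_0^{-p}\le2R^{-p}\varrho_0^{-p}.
\]
Finally, $\e^{\theta\sigma}\le R^{p/2}$, and $2R^{-p/2}\le1$ since $C_0$ is large.
\end{proof}

\section{Convergence Rates}\label{sec:rates}

We can now prove the main result. Theorem~\ref{th:escape} moves the quotient past each
eigenvalue, and Lemma~\ref{l:temple} moves it through the gaps.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $A\in\RR^{d\times d}$,
let $B$ be symmetric positive definite, let $\eps\in(0,\frac12]$, and put
\[
 k_\eps:=C\,d\kappa\,\log\Bigl(\frac{d\kappa}{\eps}\Bigr)
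 \Biggl(\frac{md}{\eps}+\sum_{j:\ \gamma_j>(\eps/(d\kappa))^{C}}\frac1{\gamma_j}\Biggr).
\]
Then the iterates of Algorithm~\ref{alg} satisfy
\[
 \PP\bigl(\mathcal R(A,B)-r(v^k)\ge\eps L\bigr)
 \le\exp\Bigl(-\frac{\eps\,(k-k_\eps)}{Cd^2\kappa}\Bigr)\qquad\text{for all }k\ge0.
\]
In particular, $k_\eps\le(d\kappa/\eps)^{\mathcal O(1)}$ for every spectrum. The
probability bound also holds for each fixed $v^0$ that is not a generalized eigenvector,
after adding $Cd^2\kappa\eps^{-1}\log(L\|B\|^{1/2}/\|g^0\|)$ to $k_\eps$.
\end{theorem}
\begin{proof}
Let $\eta:=n^{-440}$ and $Z:=\{a:\min_j|a-\lambda_j|\le\eta^3\}$. Let $J(a)\le m$ be the
number of distinct eigenvalues $\lambda$ with $a\le\lambda+\eta^3$. It does not increase
along the iteration. Define
\[
 V:=(4n)^{J(a)}X\ge1,\qquad
 X:=\begin{cases}\varrho^{-p},&a\in Z,\\ n,&a\notin Z.\end{cases}
\]
We divide the iteration into blocks, according to the active point at which a block starts.

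\emph{Case 1: $a\in Z$ and $\varrho\le\eta$.} The block consists of the $\sigma$ steps of
Theorem~\ref{th:escape} with $R=\varrho^{-1/110}\ge n^4$. If it ends outside $Z$, then $J$
has decreased. So in any case $V_\sigma\le(4n)^{J(a)}\varrho_\sigma^{-p}$, and
$\EE[\e^{\theta\sigma}V_\sigma]\le V$.

In the other two cases the block is a single step, and $\varrho\ge\eta^3/\sqrt\kappa$ by
Lemma~\ref{l:temple}. We have $X^+\le n+Y$ with $Y:=n^{-499}(\varrho^+)^{-1/8}$, since
$1/8=500p$. By Lemma~\ref{l:one}, $\EE[Y]\le n^{-499+3+331}\le n^{-100}$.

\emph{Case 2: $a\in Z$ and $\varrho>\eta$.} The value of $J$ decreases unless
$\Delta\le2\eta^3$. By Lemma~\ref{l:one}, the latter has probability at most
$n\sqrt{2\eta}\le1/(4n)$. As $X\ge1$, we obtain
$\EE[V^+]\le(\frac14+\frac14+n^{-100})V\le\e^{-\theta}V$.

\emph{Case 3: $a\notin Z$,} say $\lambda_{j+1}<a<\lambda_j$. Call the step productive if
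\[
 \Delta\ge(\lambda_j-a)(a-\lambda_{j+1})/(64d\kappa),
\]
and let $\iota$ be the indicator of this event. By \eqref{eq:gain} and
Lemmas~\ref{l:ball} and~\ref{l:temple}, $\PP(\iota=1)\ge1/2$. Hence
\[
 \EE[\e^{-8\theta\iota}V^+]\le\bigl(\tfrac12+\tfrac12\e^{-8\theta}+n^{-101}\bigr)V
 \le\e^{-\theta}V.
\]
Case~3 requires $\gamma_j>2\eta^3$. A productive step either leaves the gap or increases
$\log\frac{a-\lambda_{j+1}}{\lambda_j-a}$ by at least $\gamma_j/(128d\kappa)$. Outside
$Z$, this logarithm has modulus at most $3\log(1/\eta)$. So the total number of
productive steps never exceeds
\[
 Q:=Cd\kappa\log n\sum_{j:\ \gamma_j>2\eta^3}\gamma_j^{-1}.
\]

Let $\sigma_i$ be the total length of the first $i$ blocks and $Q_i\le Q$ the number of
productive steps among them. Let $\sigma_*$ be the first block end at which the iterate
is not active. By the three cases and the strong Markov property,
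$\e^{\theta(\sigma_i-8Q_i)}V(v^{\sigma_i})$, stopped at $\sigma_*$, is a
supermartingale. Since $V\ge1$, we get
$\EE[\e^{\theta\sigma_*}\mid v^0]\le\e^{8\theta Q}V(v^0)$. If $v^k$ is active, then
$\sigma_*>k$. Markov's inequality gives
\[
 \PP(\delta_k\ge\eps\mid v^0)\le\e^{-\theta(k-8Q)}(4n)^{m+1}\varrho_0^{-p}.
\]
This is the claim for fixed $v^0$, because $1/\theta=\mathcal O(dN)$ and
$n\le N^{\mathcal O(1)}$.

For the random start, $v^0=y/\|y\|_B$ with $y$ uniform on the Euclidean unit sphere. We
have $|a_0-\lambda_j|\ge|\scp{y}{H(\lambda_j)y}|$ and $\|H(\lambda_j)\|\ge1/(2\kappa)$.
Lemmas~\ref{l:ball} and~\ref{l:temple} give $\PP(\varrho_0\le s)\le n^2\sqrt s$. Thus
$\EE[\varrho_0^{-p}]\le n^3$, and this factor is absorbed in $k_\eps$.
\end{proof}

Combining Theorem~\ref{th:main} with the local argument of \cite[Thm.~2.3]{BM} gives
global linear convergence.

\begin{corollary}\label{cor:linear}
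For all $k\ge0$, Algorithm~\ref{alg} satisfies
\[
 \EE[\delta_k]\le3L\exp\Bigl(-\frac{\gamma\,(k-k_{\gamma/2})}{Cd^2\kappa}\Bigr).
\]
For $\eps,s\in(0,1)$, we have $\delta_k\le\eps L$ with probability at least $1-s$ once
\[
 k\ge k_{\gamma/2}+\frac{Cd\kappa}{\gamma}\Bigl(d\log\frac2s+\log\frac1\eps\Bigr).
\]
Moreover, the squared $B$-distance of $v^k$ to $G_{\max}$ is at most $\delta_k/(\gamma L)$,
and the squared norm of the Riemannian gradient is at most $4\|B\|L\delta_k$.
\end{corollary}
\begin{proof}
If $\delta\le\gamma/2$, then \eqref{eq:gain} and Lemma~\ref{l:temple} give
$\EE[\Delta]\ge\|P_vg\|^2/d\ge\gamma\delta/(2d\kappa)$. Since $\delta_k$ does not increase,
\[
 \EE\bigl[\delta_k\,1_{\{\delta_j<\gamma/2\}}\bigr]\le\e^{-\gamma(k-j)/(2d\kappa)},
 \qquad j\le k.
\]
Theorem~\ref{th:main} bounds $\PP(\delta_j\ge\gamma/2)$. For the first claim we may assume
$k\ge k_{\gamma/2}$ and take $j=\lceil(k+k_{\gamma/2})/2\rceil$. For the second, take the
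smallest $j$ for which that bound is at most $s/2$ and use Markov's inequality. The last
claims follow from an expansion in eigenvectors and from Lemma~\ref{l:temple}.
\end{proof}

\section{Sharp Rates in the Complex Case}\label{sec:complex}

Complex problems are solved in \cite[App.~B]{BMSS} by applying Algorithm~\ref{alg} to
their real representation, in which every eigenspace has even dimension. For real data
this amounts to using $A\oplus A$ and $B\oplus B$, and one of the two halves of an iterate
has at least the quotient of the whole. In this section we assume
\begin{equation}\label{eq:ass}
 B=I_d\qquad\text{and}\qquad\dim G_{\max}\ge2,
\end{equation}
and put $M:=\lambda_1I_d-\herA$, so that $\tr M\le dL$.

Fix a plane $S\subseteq G_{\max}$ with orthogonal projection $P_S$, and identify it with
$\mathbb C$. We follow the overlap $\alpha^k:=P_Sv^k$. Write $x^k$ as the normalization of
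$P_{v^k}\xi^k$, where the $\xi^k$ are independent and uniform on the unit sphere of
$\RR^d$. Then $v^{k+1}$ maximizes $r$ on $\operatorname{span}\{v^k,\xi^k\}$.

Consider one step with $\alpha\ne0$. Let $\zeta:=P_S\xi$, and let $\varphi$ be the angle
from $\zeta$ to $\alpha$. It is uniform and independent of
$\mathcal G:=\sigma(|\zeta|,\xi-\zeta)$. From now on we write
\[
 q:=a-r(\xi)=\scp{\xi}{M\xi}-\delta,\qquad
 \begin{aligned}
 \beta&:=\scp g\xi=\beta_0+\delta|\alpha||\zeta|\cos\varphi,\\
 c&:=\scp v\xi=c_0+|\alpha||\zeta|\cos\varphi,
 \end{aligned}
\]
where $q,\beta_0,c_0$ are $\mathcal G$-measurable. Then
\begin{equation}\label{eq:line}
 r(v+t\xi)-a=\frac{2t\beta-t^2q}{1+2tc+t^2}.
\end{equation}
We measure the size of the step by $\vartheta:=\min\{1,\max_\varphi|\beta|/q\}$ if $q>0$,
and by $\vartheta:=1$ otherwise. The logarithm of the overlap grows on average, up to a
loss controlled by $\vartheta^2$.

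\begin{lemma}\label{l:drift}
Assume \eqref{eq:ass} and $\alpha\ne0$. For every $\ell\ge1$,
\[
 \EE\Bigl[\log\frac{|\alpha^+|}{|\alpha|}\Bigr]\ge\frac{\delta}{C\tr M}
 -C\ell\,\EE[\vartheta^2]-C\sqrt d\,\e^{-\ell/2}.
\]
\end{lemma}
\begin{proof}
We may assume $\delta>0$, so that $v$ is not an eigenvector. Let $U$ be the truncation of
$\beta c/(q+2\beta c)$ to $[-1,1]$, with $U:=0$ if the denominator vanishes. The
reflection $\xi\mapsto\xi-2cv$ changes the sign of $c$ and preserves both $\beta$ and
$q+2\beta c=-\scp{P_v\xi}{H(a)P_v\xi}$. Hence $\EE[U]=0$, and it suffices to bound the
mean of $\Lambda:=\log(|\alpha^+|/|\alpha|)+U$.

\emph{Small steps: $\vartheta\le1/100$.} Put $b:=\beta/q$. The maximizer $t$ of
\eqref{eq:line} satisfies $|t|\le2|b|\le2\vartheta$ and $t=b-t^2(b+c)$. Thus
$t=2b/(1+\sqrt{1+4b(b+c)})$, with $\partial_bt=1+\mathcal O(\vartheta)$ and
$\partial_ct=\mathcal O(\vartheta^2)$. With $\chi:=\delta|\zeta|^2/q$, comparison with
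$\cos\varphi=0$ gives
\[
 t|\zeta|/|\alpha|=s_0+\chi\cos\varphi+\mathcal O(\vartheta\chi+\vartheta^2)
\]
for a real, $\mathcal G$-measurable $s_0$. Define
\[
 w:=\e^{i\varphi}+t|\zeta|/|\alpha|,\qquad w_0:=\e^{i\varphi}+s_0+\chi\cos\varphi.
\]
Then $|\alpha+t\zeta|/|\alpha|=|w|\ge|\sin\varphi|$. The function $\e^{i\varphi}w_0$ is a
polynomial in $\e^{i\varphi}$ with leading coefficient $1+\chi/2$. By Jensen's formula,
$\EE[\log|w_0|\mid\mathcal G]\ge\log(1+\chi/2)$. Moreover, for an absolute constant $C_1$,
\[
 \log|w_0|-\log|w|\le\log\Bigl(1+\frac{C_1\vartheta\chi}{|\sin\varphi|}\Bigr)
 +\log\Bigl(1+\frac{C_1\vartheta^2}{|\sin\varphi|}\Bigr).
\]
We use $\log(1+y)\le\min\{y,\sqrt y\}$ and put $\hat\chi:=\min\{\chi,1\}$. The first term
on the right is at most
\[
 \log(1+\chi/4)+1_{\{|\sin\varphi|\le4C_1\vartheta\}}
 \sqrt{4C_1\vartheta\hat\chi/|\sin\varphi|}.
\]
The last summand has conditional mean at most
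$C\vartheta\sqrt{\hat\chi}\le\hat\chi/12+C\vartheta^2$. Splitting at
$|\sin\varphi|=\e^{-\ell}$ shows that the second term has conditional mean at most
$C\ell\vartheta^2+C\e^{-\ell/2}$. Also,
$\log\frac{1+\chi/2}{1+\chi/4}\ge\frac{\chi}{4+2\chi}\ge\hat\chi/6$. Finally, the
normalization satisfies $\log\|v+t\xi\|\le tc+t^2/2\le U+C\vartheta^2$, since
$U=bc/(1+2bc)$. Altogether,
\[
 \EE[\Lambda\mid\mathcal G]\ge\hat\chi/12-C\ell\vartheta^2-C\e^{-\ell/2}.
\]

\emph{Large steps: $\vartheta>1/100$.} We have $v^+=c_1v+c_2\xi$ with real coefficients
and $\max\{|c_1|,|c_2|\}\ge1/2$. Hence
\[
 |\alpha^+|\ge\max\{|c_1\alpha|,|c_2\zeta|\}\,|\sin\varphi|
 \ge\tfrac12|\alpha||\zeta||\sin\varphi|,
\]
and therefore
\[
 \EE[\Lambda\mid\mathcal G]\ge-C-\log(1/|\zeta|)
 \ge1-C\ell\vartheta^2-(\log(1/|\zeta|)-\ell)_+.
\]
By Lemma~\ref{l:ball} with $W=P_S$, the last term has mean at most $4\sqrt d\,\e^{-\ell}$.

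In both cases the positive term is at least
$\frac1{12}\min\{1,\delta|\zeta|^2/\scp{\xi}{M\xi}\}$. This expression is invariant under
scaling of $\xi$, so we may compute its mean for a standard Gaussian $\xi$. The events
$|\zeta|^2\ge1$ and $\scp{\xi}{M\xi}\le2\tr M$ are then independent, and each has
probability at least $1/2$. As $\delta\le\tr M$, the mean is at least $\delta/(96\tr M)$.
\end{proof}

The accumulated loss is only polylogarithmic, see Appendix~\ref{sec:proofs}.

\begin{lemma}\label{l:records}
Under \eqref{eq:ass} and $\alpha^0\neq0$, we have
$\sum_{j<k}\EE[\vartheta_j^2]\le C\log^2(dk)$ for all $k\ge1$.
\end{lemma}

\begin{theorem}\label{th:complex}
Under \eqref{eq:ass}, Algorithm~\ref{alg} satisfies, for all $k\ge1$,
\[
 \EE[\mathcal R(A,I_d)-r(v^k)]\le C\,\tr(M)\,\frac{\log^3(dk)}{k}.
\]
For a fixed $v^0$ whose projection onto $G_{\max}$ has length $s>0$, the same holds with
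$\log^3(dk)+\log(1/s)$ in the numerator.
\end{theorem}
\begin{proof}
We sum Lemma~\ref{l:drift} over $k$ steps with $\ell=4\log(dk)$. Since $|\alpha^k|\le1$
and $\delta_j$ does not increase, Lemma~\ref{l:records} gives
\[
 \frac{k\,\EE[\delta_k]}{C\tr M}\le\EE[\log(1/|\alpha^0|)]+C\log^3(dk).
\]
For the random start, $\EE[\log(1/|\alpha^0|)]\le C\log d$ by Lemma~\ref{l:ball}. For
fixed $v^0$, choose $S$ to contain the projection of $v^0$ onto $G_{\max}$.
\end{proof}

Apart from the logarithm, this rate is the best possible.

\begin{theorem}\label{th:lower}
For all $k\ge d\ge9$, there are a problem satisfying \eqref{eq:ass} and a starting vector
with $s=1/\sqrt2$ such that $\EE[\delta_k]\ge dL/(Ck)\ge\tr(M)/(Ck)$.
\end{theorem}
\begin{proof}
For $0<\eps\le1/16$, take $A=\operatorname{diag}(1,1,1-4\eps,1-4\eps,0,\dots,0)$ and
$v^0=(1,0,1,0,\dots,0)^\tT/\sqrt2$. Then $\delta_0=2\eps$ and $|\alpha^0|^2=1/2$, while
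$\delta_k\le\eps$ requires $|\alpha^k|^2\ge3/4$.

Given $v^j$, choose a $(d-5)$-dimensional subspace of $T_{v^j}$ on which the first four
coordinates vanish. The squared length $Y_j$ of the projection of $x^j$ onto it has the
distribution $\operatorname{Beta}(\nu,2)$ with $\nu=(d-5)/2$. Therefore
\[
 \EE\Bigl[\frac{1-Y_j}{Y_j}\Bigr]=\frac{2}{\nu-1},\qquad
 \PP(Y_j<4\eps)\le(\nu+1)(4\eps)^\nu\le\frac{C\eps}{d}.
\]
If $Y_j\ge4\eps$, the denominator in \eqref{eq:step} is at least $Y_j-2\eps\ge Y_j/2$, so
$\tau_j^2\le2\Delta_j/Y_j$. Also $|\alpha^{j+1}|\le|\alpha^j|+|\tau_j|\sqrt{1-Y_j}$ and
$\sum_j\Delta_j\le2\eps$. If all $Y_j\ge4\eps$, the Cauchy--Schwarz inequality gives
\[
 |\alpha^k|-|\alpha^0|\le\Bigl(4\eps\sum_{j<k}\frac{1-Y_j}{Y_j}\Bigr)^{1/2}.
\]
By Markov's inequality and a union bound, $\PP(\delta_k\le\eps)\le C_2\eps k/d$ for an
absolute constant $C_2\ge8$. The choice $\eps=d/(2C_2k)$ gives $\EE[\delta_k]\ge\eps/2$.
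\end{proof}

Finally, an outer bisection removes assumption \eqref{eq:ass}. Unlike
Algorithm~\ref{alg} itself, it needs some prior information.

\begin{corollary}\label{cor:bisect}
Let $(A,B)$ be arbitrary, $\eps\in(0,\frac12]$ and $s\in(0,1)$. Suppose that we know
$N=d\kappa/\eps$, an integer $b\ge1$ and an interval of length at most $2^b\eps L$
containing $\mathcal R(A,B)$. Then $\mathcal O(b\log(2b/s)\,N\log^3N)$ products with $A$
and $B$ and $\mathcal O(d)$ memory determine $\mathcal R(A,B)$ up to $2\eps L$ with
probability at least $1-s$.
\end{corollary}
\begin{proof}
To test a level $a$, run $\lceil CN\log^3N\rceil$ steps of Algorithm~\ref{alg} on the pair
$((A-aB)\oplus(A-aB),I_{2d})$. A positive final quotient proves $a<\lambda_1$. If
$a\le\lambda_1-\eps$, the largest eigenvalue $\mu$ of $H(a)$ is at least $\eps/\kappa$, and
$\tr(\mu I_d-H(a))\le d\mu+d\le2N\mu$. By Theorem~\ref{th:complex} and Markov's
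inequality, the final quotient is then positive with probability at least $1/2$.

Perform $b$ bisection steps, repeating the test $\lceil\log_2(b/s)\rceil$ times at each
midpoint. Keep the upper half if some quotient is positive, and the lower half otherwise.
With probability at least $1-s$, every resulting interval $[a',a'']$ satisfies
$a'\le\lambda_1\le a''+\eps$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari, Improved algorithms for linear
stochastic bandits, NIPS, 2011.
\bibitem{Bresch} J.~Bresch, Generalization of zeroth-order method for quotients of
quadratic functions, arXiv:2604.26913, 2026.
\bibitem{BLSW} J.~Bresch, D.~A.~Lorenz, F.~Schneppe, M.~Winkler, Matrix-free stochastic
calculation of operator norms without using adjoints, preprint, 2024.
\bibitem{BM} J.~Bresch, O.~Melnyk, Stochastic Rayleigh--Ritz ascent: global linear
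convergence under a spectral gap, arXiv:2610.42071, 2026.
\bibitem{BMSS} J.~Bresch, O.~Melnyk, M.~Schoen, G.~Steidl, Stochastic zeroth-order method
for computing generalized Rayleigh quotients, arXiv:2512.05520, 2025.
\bibitem{CLLi} Z.~Chen, Y.~Li, Z.~Li, Randomized coordinate gradient descent almost surely
escapes strict saddle points, arXiv:2508.07535, 2025.
\bibitem{CLL} Z.~Chen, Y.~Li, J.~Lu, On the global convergence of randomized coordinate
gradient descent for non-convex optimization, arXiv:2101.01323, 2021.
\bibitem{Herman} M.~R.~Herman, Une m\'ethode pour minorer les exposants de Lyapounov et
quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur
le tore de dimension 2, Comment. Math. Helv. 58 (1983).
\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M.~Kakade, M.~I.~Jordan, How to escape
saddle points efficiently, ICML, 2017.
\bibitem{KW} J.~Kuczy\'nski, H.~Wo\'zniakowski, Estimating the largest eigenvalue by the
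power and Lanczos algorithms with a random start, SIAM J. Matrix Anal. Appl. 13 (1992).
\bibitem{LOS} A.~Lucchi, A.~Orvieto, A.~Solomou, On the second-order convergence
properties of random search methods, arXiv:2110.13265, 2021.
\bibitem{Woj} M.~Wojtkowski, Invariant families of cones and Lyapunov exponents, Ergodic
Theory Dynam. Systems 5 (1985).
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{l:ball}]
Write $x=\xi/\|\xi\|$ with $\xi$ standard Gaussian. The event $\|\xi\|^2\le2d$ is
independent of $x$ and has probability at least $1/2$. So the probability in question is
at most $2\,\PP(|\scp{\xi}{W\xi}|\le2ds\|W\|)$. In an eigenbasis of $W$, condition on all
coordinates except one, $\xi_1$, whose eigenvalue has modulus $\|W\|$. Then $\xi_1^2$ must
lie in an interval of length $4ds$. Its density is decreasing, so this has probability at
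most $\PP(\xi_1^2\le4ds)\le2\sqrt{ds}$. For the last claim take $W=yy^\tT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:temple}]
Let $c_i$ be the coefficients of $v$ in a $B$-orthonormal eigenbasis. Then
$\sum c_i^2=1$, $\sum c_i^2\lambda_i=a$ and
$\Sigma:=\scp{g}{B^{-1}g}=\sum c_i^2(\lambda_i-a)^2$. Thus
\[
 \|g\|^2\le\Sigma\le\sum c_i^2(\lambda_1-\lambda_i)^2\le\lambda_1-a.
\]
Expanding $\sum c_i^2(\lambda_i-\lambda_j)(\lambda_i-\lambda_{j+1})\ge0$ gives
$\Sigma\ge(\lambda_j-a)(a-\lambda_{j+1})$. Finally, $B^{-1}g\in T_v$ and
$\|B^{-1}g\|^2\le\kappa\Sigma$. Hence
$\Sigma=\scp{P_vg}{B^{-1}g}\le\|P_vg\|\sqrt{\kappa\Sigma}$, that is,
$\Sigma\le\kappa\|P_vg\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:kick}]
We may assume $\|\psi\|=\|h\|=1$ and $\phi:=K\psi\ne0$. With $c:=\scp\psi h$,
\[
 q_j\scp{\Pi_j\psi}{h}=\scp{y_j}{Wy_j},\qquad W:=-cK+\tfrac12(\phi h^\tT+h\phi^\tT).
\]
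We claim that $\|W\|\ge R^{-8}\|\phi\|^2/32$. Since $\|Wh\|\ge\|\phi\|/2-|c|$, this holds
if $|c|\le\|\phi\|/4$. Otherwise, let $\phi_\perp:=\phi-\scp\phi hh$. From
$2W\psi=-c\phi+\scp\phi\psi h$ we get $|c|\|\phi_\perp\|\le2\|W\|$. The operator $K$ has two
singular values of size at least $R^{-8}$, so its distance from every operator of rank at
most one is at least $R^{-8}$. Therefore
\[
 |c|R^{-8}\le\|cK-\scp\phi hhh^\tT\|\le\|W\|+\tfrac12\|\phi_\perp\|\le2\|W\|/|c|,
\]
which proves the claim. As $|q_j|\le1$, the assertion follows from Lemma~\ref{l:ball} with
$s=R^{-9}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:records}]
We may assume $k\ge2$. Define $\tilde\vartheta$ like $\vartheta$, but with $|\beta|$ in
place of $\max_\varphi|\beta|$. Given $\mathcal G$, we have
$|\beta|\ge\frac12\max_\varphi|\beta|$ with probability at least $1/3$. So
$\EE[\vartheta^2]\le12\,\EE[\tilde\vartheta^2]$. If $q>0$, the choice
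$t=\operatorname{sign}(\beta)\tilde\vartheta$ in \eqref{eq:line} shows that
$\Delta\ge q\tilde\vartheta^2/4$. With $\tilde\vartheta\le1$, this gives
\begin{equation}\label{eq:angle}
 \tilde\vartheta^2\le\frac{5\Delta}{q+\Delta}=\frac{5\Delta}{a^+-r(\xi)}.
\end{equation}

The values $r_j:=r(\xi^j)$ are independent and identically distributed. Let
$\varsigma:=\min_{i<j<k}|r_i-r_j|$. Since $\|H(r_i)\|\ge1/2$, Lemma~\ref{l:ball} gives
$\PP(\varsigma\le s)\le4k^2\sqrt{2ds}$. Thus there are a.s.\ no ties, and
$\EE[\log^2(2/\varsigma)]\le C\log^2(dk)$. Call $i$ a record if $r_i>r_j$ for all $j<i$.
By the classical theory of records, these events are independent and have probabilities
$1/(i+1)$. So the number $\nu$ of records below $k$ satisfies $\EE[\nu^2]\le C\log^2k$.

Let $i$ be a record, and let $j\in(i,k)$ precede the next one. Then
$a_j\ge r_i\ge r_j+\varsigma$. In particular $q_j>0$, and \eqref{eq:angle} gives
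\[
 \tilde\vartheta_j^2\le\frac{5\Delta_j}{a_{j+1}-r_i+\varsigma}
 \le5\log\frac{a_{j+1}-r_i+\varsigma}{a_j-r_i+\varsigma}.
\]
The sum over these $j$ telescopes and is at most $5\log(2/\varsigma)$. Each record itself
contributes at most $1$. Hence
$\sum_{j<k}\tilde\vartheta_j^2\le\nu\,(1+5\log(2/\varsigma))$, and the Cauchy--Schwarz
inequality completes the proof.
\end{proof}

\end{document}
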